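\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{\textbf{A Direct Proof of the Greedy Guarantee and of Cut Exactness for Assortment Optimization under the Mixed-Logit Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two results of Pham and Mai on mixed-logit assortment optimization. The first says that a greedy heuristic earns at least a fraction $(1-1/e)\,r_{\min}/r_{\max}$ of the optimal revenue, with or without a cardinality constraint. The second says that three families of linear cuts describe the problem exactly. The existing proofs establish submodularity or convexity and then appeal to general theorems. We replace these steps by the identity $1/a-1/b=(b-a)/(ab)$. The approximation guarantee then takes one chain of inequalities and the classical greedy recurrence, and neither proof relies on an outside result. The factors obtained are $\big(1-(1-1/C)^C\big)\,r_{\min}/r_{\max}$ for capacity $C$ and $r_{\min}/r_{\max}$ without constraints. We show that both are best possible for this heuristic.
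\end{abstract}

\noindent\textbf{Notation:}
We write $[m]=\{1,\ldots,m\}$, and abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

\section{Introduction}

A retailer who adds a product to an assortment attracts new buyers, but may also divert existing buyers from more profitable products. Assortment optimization asks for the set of products that best balances these effects. Under the mixed-logit (MMNL) model, customers fall into classes, and each class follows its own multinomial logit model. The problem is NP-hard already for two classes \citep{RSTT14}, and is hard to approximate within a constant factor when the number of classes is part of the input \citep{DGZ22}.

\citet{PM24} showed that a guarantee independent of the number of classes is nevertheless available in terms of the lowest and highest prices, $r_{\min}$ and $r_{\max}$. By their Proposition~4, greedily maximizing the purchase probability gives a $(1-1/e)\,r_{\min}/r_{\max}$ approximation, for both the unconstrained and the cardinality-constrained problem. We take this as their main theorem. Their exact algorithms rest on a second result, their Proposition~2, which replaces the nonlinear constraints of the problem by linear cuts. We reprove that result as well.

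The usual way to compare two assortments is to pass from one to the other a product at a time, using submodularity at every step. For the logit formula no intermediate assortments are needed. The effect of adding a whole set of products is a single fraction, and its numerator is already a sum over those products. It only remains to compare denominators.

\paragraph{Our contributions:}
\begin{itemize}
\item[(i)] We give a self-contained proof of the approximation theorem, for the same algorithm and with class-dependent prices (Propositions~\ref{prop:id} and~\ref{prop:greedy}). It needs no verification of submodularity, no telescoping over an optimal assortment, and no reduction of the unconstrained case to the constrained one. The concluding recurrence is that of \citet{NWF78}; the simplification lies in how it is reached.
\item[(ii)] From the same identity we derive all three families of cuts, the exactness of the reformulation, and the finite convergence of the Cutting Plane method (Section~\ref{sec:cuts}).
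\item[(iii)] We determine the exact worst-case ratios of the heuristic (Proposition~\ref{prop:tight}). In particular, the factor $1-1/e$ can be dropped in the unconstrained case.
\end{itemize}

\paragraph{Paper outline:}
Earlier work is discussed in Section~\ref{sec:review}. Section~\ref{sec:problem} sets up the problem and recalls the existing arguments. The new proofs are in Section~\ref{sec:proofs}; the approximation theorem requires only Sections~\ref{sec:id} and~\ref{sec:greedy}. Section~\ref{sec:tight} constructs worst-case instances, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Literature review}\label{sec:review}

Exact methods for the MMNL assortment problem include mixed-integer linear \citep{BMV09} and conic \citep{SAK18} formulations. The method of \citet{PM24} instead combines outer approximation \citep{DG86} with the submodular inequalities of \citet{NW81}, as \citet{LM18} had done for competitive facility location. A common convergence argument for both kinds of cut appears in \citet{PDDMH24}. We use this standard argument too; what we shorten is the proof that the cuts are valid.

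On the approximation side, \citet{BJ20} show that revenue-ordered assortments achieve the factor $1/(1+\ln(r_{\max}/r_{\min}))$. This is better than $r_{\min}/r_{\max}$, but it concerns the unconstrained problem with prices common to all classes. \citet{HGP22} characterize when a single ratio is submodular, and deduce a $1-1/e$ guarantee when prices are sufficiently close. The abstract of the journal version of Pham and Mai's paper \citep{PM26} announces extensions, again through submodularity, to knapsack and matroid constraints and to infinite mixtures. We have not seen its full text, and all our comparisons refer to the July 2024 version.

The purchase probability is also the objective of the maximum capture problem in facility location. It is known to be submodular under the logit model \citep{BH02}, under generalized extreme value models \citep{DTM22}, and under every random utility model \citep{BJ20}. Fixing the realized utilities turns it into a coverage function, a viewpoint exploited by \citet{LF22}. The greedy bound $1-(1-1/C)^C$ is due to \citet{CFN77} for a location problem and to \citet{NWF78} for monotone submodular functions; see \citet{HP98} for maximum coverage.

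\section{The Assortment Problem under the MMNL Model}\label{sec:problem}

\subsection{Problem Formulation}

There are $m$ products and $n$ customer classes. Class $i$ has probability $\rho_i\ge0$ and no-purchase weight $v_{i0}>0$. For this class, product $j$ has weight $v_{ij}\ge0$ and price $r_{ij}\ge0$. For $S\subseteq[m]$, put
\[
v_i(S)=\sum_{j\in S}v_{ij},\qquad \Phi_i(S)=\frac{1}{v_{i0}+v_i(S)}.
\]
The expected revenue and the purchase probability are
\[
F(S)=\sum_{i\in[n]}\rho_i\Phi_i(S)\sum_{j\in S}r_{ij}v_{ij},
\qquad
G(S)=\sum_{i\in[n]}\rho_i\Phi_i(S)\,v_i(S).
\]
The task is to maximize $F$ over a nonempty family $\cX$ of feasible assortments. Let $r_{\min}$ and $r_{\max}>0$ be the smallest and largest of the $r_{ij}$, and let $\kappa=r_{\min}/r_{\max}$. Comparing the two sums term by term gives
\begin{equation}\label{eq:price}
r_{\min}G(S)\le F(S)\le r_{\max}G(S).
\end{equation}

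The \emph{Greedy Heuristic} starts from $S_0=\varnothing$. For $t=0,\ldots,m-1$ it sets $S_{t+1}=S_t+j$, where $j\notin S_t$ maximizes $G(S_t+j)$. Ties are broken arbitrarily.

\subsection{The Traditional Arguments}\label{sec:old}

Once the theorem it quotes is written out, the proof of the approximation guarantee in \citet{PM24} has five steps.
\begin{itemize}
\item[(a)] Verify that $G$ is monotone and that $G(A+j)-G(A)\ge G(B+j)-G(B)$ whenever $A\subseteq B$ and $j\notin B$.
\item[(b)] Order the products of a competing assortment, add them to $S_t$ one at a time, and apply (a) to each term of the telescoping sum.
\item[(c)] Deduce that every greedy step closes a fraction $1/C$ of the remaining gap.
\item[(d)] Pass from $G$ to $F$ by \eqref{eq:price}.
\item[(e)] Treat the unconstrained problem by taking $C$ to be the size of an optimal assortment.
\end{itemize}
The coverage viewpoint replaces (a) and (b) by a union bound, but it first needs the representation of the logit formula by independent Gumbel utilities. These are the shortest routes known to us. Below we keep (c) and (d), replace (a) and (b) by a subtraction of fractions, and dispense with (e).

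For the cuts, the traditional argument proves that $\Phi_i$ is both convex and supermodular. It then quotes the gradient inequality and the two inequalities of \citet{NW81}. The same subtraction replaces all of these.

\section{Cuts and Approximation from One Identity}\label{sec:proofs}

\subsection{A Difference of Reciprocals}\label{sec:id}

\begin{proposition}\label{prop:id}
For all $A,B\subseteq[m]$ and $i\in[n]$,
\begin{equation}\label{eq:id}
\Phi_i(A)-\Phi_i(B)=\Phi_i(A)\Phi_i(B)\big(v_i(B)-v_i(A)\big).
\end{equation}
In particular, if $A\subseteq B$, then $\Phi_i(B)\le\Phi_i(A)$ and
\begin{equation}\label{eq:gain}
G(B)-G(A)=\sum_{j\in B\setminus A}\ \sum_{i\in[n]}\rho_iv_{i0}v_{ij}\,\Phi_i(A)\Phi_i(B)\ \ge\ 0 .
\end{equation}
\end{proposition}

\begin{proof}
Equation \eqref{eq:id} is $1/a-1/b=(b-a)/(ab)$. Since $G(S)=\sum_i\rho_i\big(1-v_{i0}\Phi_i(S)\big)$, multiplying it by $\rho_iv_{i0}$ and summing over $i$ gives \eqref{eq:gain}.
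\end{proof}

\citet{PM24} use the case $B=A+j$ of \eqref{eq:id} to check supermodularity. Keeping $B$ general makes that check unnecessary.

\subsection{Exactness of the Cutting Plane Approach}\label{sec:cuts}

Let $r_i=\max_j r_{ij}$ and $c_i(T)=\rho_i\big(r_iv_{i0}+\sum_{j\in T}(r_i-r_{ij})v_{ij}\big)\ge0$. Then $F(T)=\sum_i\rho_ir_i-\sum_ic_i(T)\Phi_i(T)$, so maximizing $F$ over $\cX$ amounts to solving
\begin{equation}\label{prob:minlp}\tag{\sf MINLP}
\min_{T\in\cX,\ \by\in\mathbb{R}^n_+}\Big\{\sum_{i\in[n]}c_i(T)\,y_i\ :\ y_i\ge\Phi_i(T)\text{ for all }i\in[n]\Big\}.
\end{equation}
The cuts that \citet{PM24} generate at an assortment $S$ all have the form $y_i\ge\ell_i^S(T)$, where
\[
\ell_i^S(T)=\Phi_i(S)-\sum_{j\in T\setminus S}v_{ij}\alpha_{ij}+\sum_{j\in S\setminus T}v_{ij}\beta_{ij}.
\]
This is an affine function of the incidence vector of $T$. The three choices of coefficients are as follows.
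\begin{center}
\begin{tabular}{lll}
\toprule
Cut & $\alpha_{ij}$ & $\beta_{ij}$\\
\midrule
Outer approximation (OA) & $\Phi_i(S)^2$ & $\Phi_i(S)^2$\\
First supermodular cut (SC1) & $\Phi_i(S)\,\Phi_i(S+j)$ & $\Phi_i([m]-j)\,\Phi_i([m])$\\
Second supermodular cut (SC2) & $\Phi_i(\varnothing)\,\Phi_i(\{j\})$ & $\Phi_i(S-j)\,\Phi_i(S)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop:cuts}
For each of the three cuts, $\ell_i^S(T)\le\Phi_i(T)$ for all $S,T\subseteq[m]$, with equality when $S=T$. Hence the feasible set of \eqref{prob:minlp} is unchanged if the constraints $y_i\ge\Phi_i(T)$ are replaced by one or more of these cuts for every $S\in\cX$ and $i\in[n]$.
\end{proposition}

\begin{proof}
Omit the index $i$, and put $U=S\cup T$, $I=S\cap T$, $p=v(T\setminus S)$ and $q=v(S\setminus T)$. Applying \eqref{eq:id} directly, through $U$, and through $I$ gives
\begin{align*}
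\Phi(T)-\Phi(S)&=(q-p)\,\Phi(S)\Phi(T)\\
&=-p\,\Phi(S)\Phi(U)+q\,\Phi(T)\Phi(U)\\
&=-p\,\Phi(I)\Phi(T)+q\,\Phi(I)\Phi(S).
\end{align*}
By the first line, $\Phi(T)-\Phi(S)$ has the sign of $q-p$. So that line is at least $(q-p)\Phi(S)^2$, which proves OA. For the other two cuts, recall that $\Phi$ is nonincreasing. The second line proves SC1, because $U\supseteq S+j$ for $j\in T\setminus S$, while $T\subseteq[m]-j$ and $U\subseteq[m]$ for $j\in S\setminus T$. The third line proves SC2, because $I\supseteq\varnothing$ and $T\supseteq\{j\}$ for $j\in T\setminus S$, while $I\subseteq S-j$ for $j\in S\setminus T$.

When $S=T$, both sums in $\ell^S(T)$ are empty. Thus $\Phi(T)=\max_{S\in\cX}\ell^S(T)$ for every $T\in\cX$, which gives the last claim.
\end{proof}

\paragraph{Cutting Plane.}
This method solves \eqref{prob:minlp} with the nonlinear constraints replaced by the cuts collected so far. An optimum $(T,\by)$ of this relaxation exists, since $\cX$ is finite, $c_i\ge0$ and $\by\ge0$. If it is feasible for \eqref{prob:minlp}, it is optimal there and the method stops. Otherwise cuts at $T$ are added for every $i$. Should $T$ be returned again, these cuts force $y_i\ge\Phi_i(T)$ for all $i$. The method therefore finds an optimal assortment within $|\cX|+1$ iterations.

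\subsection{The Approximation Guarantee}\label{sec:greedy}

We now prove the main theorem. Write $\gamma_C=1-(1-1/C)^C$. Since $1-1/C<e^{-1/C}$, we have $\gamma_C>1-1/e$.

\begin{proposition}\label{prop:greedy}
For every $C\in[m]$, the Greedy Heuristic satisfies
\[
F(S_C)\ge\kappa\,\gamma_C\max_{|T|\le C}F(T)
\qquad\text{and}\qquad
F(S_m)\ge\kappa\max_{T\subseteq[m]}F(T).
\]
In particular, $\{S_1,\ldots,S_m\}$ contains a feasible $(1-1/e)\,r_{\min}/r_{\max}$ approximation, both under the constraint $|S|\le C$ and without constraints.
\end{proposition}

\begin{proof}
Let $|T|\le C$ and $0\le t<C$. Then
\begin{align*}
G(T)-G(S_t)\ \le\ G(S_t\cup T)-G(S_t)
&=\sum_{j\in T\setminus S_t}\ \sum_{i\in[n]}\rho_iv_{i0}v_{ij}\,\Phi_i(S_t)\,\Phi_i(S_t\cup T)\\
&\le\sum_{j\in T\setminus S_t}\ \underbrace{\sum_{i\in[n]}\rho_iv_{i0}v_{ij}\,\Phi_i(S_t)\,\Phi_i(S_t+j)}_{=\,G(S_t+j)-G(S_t)}\\
&\le C\,\big(G(S_{t+1})-G(S_t)\big).
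\end{align*}
The first two lines use \eqref{eq:gain} and $S_t+j\subseteq S_t\cup T$. The last holds because there are at most $C$ terms, and none exceeds the nonnegative gain of the greedy step.

So the gap $d_t=G(T)-G(S_t)$ satisfies $d_{t+1}\le(1-1/C)\,d_t$. As $d_0=G(T)$, it follows that $G(S_C)\ge\gamma_CG(T)$, and \eqref{eq:price} gives
\[
F(S_C)\ge r_{\min}\gamma_C\,G(T)\ge\kappa\gamma_C\,F(T).
\]
Finally, $S_m=[m]$ contains every assortment $T$, so $F(S_m)\ge r_{\min}G(S_m)\ge r_{\min}G(T)\ge\kappa F(T)$.
\end{proof}

\citet{PM24} run the heuristic separately for each capacity. Proposition~\ref{prop:greedy} applies to each such run, however its ties are broken, so it contains their theorem. One run is enough, however. If the numbers $v_i(S_t)$ are stored, \eqref{eq:gain} evaluates each candidate product in $\mathcal{O}(n)$ operations, and all of $S_1,\ldots,S_m$ are obtained in $\mathcal{O}(m^2n)$ operations.

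The proof also covers infinite mixtures with prices in $[r_{\min},r_{\max}]$. One replaces $\sum_i\rho_i$ by an expectation; the quantities averaged in \eqref{eq:gain} all lie in $[0,1]$.

\section{Worst-Case Study}\label{sec:tight}

In the experiments of \citet{PM24}, the heuristic performs far better than its guarantee. We show that the short proof nevertheless loses nothing in the worst case. The first construction adds logit weights and prices to the standard tight instance for greedy coverage \citep[see][]{CFN77,HP98}.

\begin{proposition}\label{prop:tight}
Fix $\kappa\in(0,1]$ and an integer $C\ge1$. Over all instances with $r_{\min}/r_{\max}=\kappa$ and positive optimal revenue (and $m\ge C$ in the first formula),
\[
\inf\frac{\max_{t\le C}F(S_t)}{\max_{|T|\le C}F(T)}=\kappa\gamma_C,
\qquad
\inf\frac{\max_{t\le m}F(S_t)}{\max_{T\subseteq[m]}F(T)}=\kappa .
\]
This holds for every tie-breaking rule, even if prices do not depend on the class.
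\end{proposition}

\begin{proof}
The lower bounds are Proposition~\ref{prop:greedy}. In both constructions, all no-purchase weights equal $1$.

Let $\lambda=1-1/C$, with the convention $0^0=1$. Arrange the classes in a grid with $C+1$ rows and $C$ columns. Row $s\le C$ has total probability $\lambda^{s-1}/C$, the last row has total probability $\lambda^C$, and classes in the same row are equally likely. Thus the first $t\le C$ rows have total probability $1-\lambda^t$. For $s\in[C]$, product $a_s$ has price $\kappa$ and weight $M$ in row $s$. For $k\in[C]$, product $b_k$ has price $1$ and weight $L$ in column $k$. All other weights are zero.

Suppose that $S_t=\{a_1,\ldots,a_t\}$ with $t<C$. Adding $a_s$ with $s>t$, or adding $b_k$, increases $G$ by
\[
\frac{\lambda^{s-1}}{C}\cdot\frac{M}{1+M}
\qquad\text{or}\qquad
\frac{\lambda^{t}}{C}\cdot\frac{L}{1+L}+\frac{1-\lambda^{t}}{C}\cdot\frac{L}{(1+M)(1+M+L)},
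\]
respectively. Fix $L>0$. If $M$ is large enough, then $a_{t+1}$ is the unique best choice for every $t<C$. The heuristic therefore selects $a_1,\ldots,a_C$, and $F(S_t)\le\kappa(1-\lambda^C)=\kappa\gamma_C$ for all $t\le C$. On the other hand, $F(\{b_1,\ldots,b_C\})=L/(1+L)$. Letting $L\to\infty$ proves the first formula.

For the second, take one class and two products: $a$ with price $\kappa$ and weight $L^2$, and $b$ with price $1$ and weight $L$, where $L>1$. Then $S_1=\{a\}$ and $S_2=\{a,b\}$. As $L\to\infty$, both revenues tend to $\kappa$, while $F(\{b\})\to1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The approximation guarantee and the exact reformulation of \citet{PM24} both follow from the formula for a difference of two reciprocals, applied to whole sets of products. This removes convexity and submodularity from the proofs and yields the sharp constants for the Greedy Heuristic. The classical greedy recurrence remains, and Proposition~\ref{prop:tight} shows that its bound cannot be improved. Any better guarantee in terms of $C$ and $r_{\min}/r_{\max}$ alone must therefore come from a different algorithm.

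\end{document}
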